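# How Many Paths Must Look-Ahead Pruning Keep in Tree-Search Sparse Recovery?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tree pruning-based matching pursuit completes each partial support greedily and prunes according to the residual of the completion. We study how many paths such a search must keep in order to recover every $K$-sparse signal from noiseless measurements when $\delta_{2K}\le\delta$. In our model, paths may use any of the $N$ columns, completions are made by multipath matching pursuit with $B$ branches, and the $W$ cheapest paths survive in each layer. For $\delta=c\sqrt{B/K}$ with fixed $c\ge1$ and $B\log^2(2B)\log N=o(K)$, we prove that the least sufficient width is $2^{KH(\min\{1/2,\,1-1/c\})+o(K)}$, where $H$ is the binary entropy. Thus, no subexponential width improves the leading constant in the threshold of the completion algorithm. For $B=1$, $N\ge3K$ and $C/\sqrt K\le\delta\le K^{-a}$, with $C$ an absolute constant and $a>0$ fixed, the logarithm of the least width has order $K+\delta^2K\log^2(\delta^2K)\log(N/K)$. The lower bounds come from explicit matrices and hold however ties are broken.

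**Keywords:** compressed sensing; sparse signal recovery; tree pruning; look-ahead; restricted isometry property

## 1. Introduction

Low-power sensors, such as wearable electrocardiogram monitors, can compress a sparse signal $\mathbf s$ by a single matrix product $\mathbf y=\mathbf A\mathbf s$. The receiver must then find the support of $\mathbf s$. Guarantees for this task are usually stated through the restricted isometry property (RIP) [1].

**Definition 1.** The restricted isometry constant $\delta_k$ of $\mathbf A$ is the least number such that
$$(1-\delta_k)\|\mathbf x\|_2^2\le\|\mathbf A\mathbf x\|_2^2\le(1+\delta_k)\|\mathbf x\|_2^2$$
for every $\mathbf x$ with at most $k$ nonzero entries.

Orthogonal matching pursuit (OMP) finds a support of size $K$ in $K$ steps under the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ [2]. Multipath matching pursuit (MMP) follows $B$ branches at every node [3]. Its sharp condition is $\delta_{K+B}<\sqrt{B/(K+B)}$ [4].

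Lee, Kim and Choi [5], building on [6], proposed tree pruning-based matching pursuit (TPMP). It extends each path temporarily to $K$ indices and uses the resulting residual to decide whether the path survives. Related ideas underlie look-ahead OMP [7] and rollout algorithms [8]. The guarantee in [5] is $\delta_{2K}<0.5$, and its proof lets the completion use about $K$ branches. A completion is then already exact in the first layer, before any pruning takes place.

This leaves open what pruning by completion cost achieves when the completion is cheaper and can fail. Karahanoglu and Erdogan, who use a bounded number of paths in [9], observed in [10] that the RIP analysis of MMP likewise ignores pruning. Conditions for completing one prescribed partial support are known [11,12], but they do not compare the costs of competing paths. We know of no earlier sharp bound on the number of paths that must survive.

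We obtain two such bounds for noiseless measurements, for a search that may use any index and keeps the $W$ cheapest paths in each layer. Write $\delta=c\sqrt{B/K}$.

- **Dependence on $K$ (Theorem 4).** Let $c$ be fixed and $B\log^2(2B)\log N=o(K)$. The least sufficient width is $1$ for $c<1$ and large $K$. It is $2^{KH(1-1/c)+o(K)}$ for $1\le c\le2$, and $2^{K+o(K)}$ for $c\ge2$.
- **Dependence on $N$ (Theorem 5).** Let $N\ge3K$ and let $c$ exceed an absolute constant. For OMP completions and $\delta\le K^{-a}$, the exponent of $N/K$ in the width has order $c^2\log^2c$. For fixed $\delta$ and any $B$ allowed by the condition on $c$, the width is at least a fixed power of $\binom NK$.

Both lower bounds use wrong indices that, once placed in a path, prevent its completion from making other mistakes. Many wrong paths then look strictly better than every correct one. The factor $\log^2c$ comes from triangular truncation. We use the classical dyadic argument of Rademacher and Menshov for the upper bound and the Hilbert matrix for the lower bound (see [13]).

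Section 2 defines the search, and Section 3 proves the bounds. Section 4 returns to the particular rules of TPMP, and Section 5 concludes.

## 2. Tree Search with Look-Ahead Costs

### 2.1. Measurement Model

Let $\mathbf y=\mathbf A\mathbf s$, where $\mathbf s$ has support $T$ with $|T|=K$, and let $\delta_{2K}\le\delta<1$. Put
$$\theta=\delta/\sqrt{1-\delta^2}.$$
The columns of $\mathbf A$ are $\mathbf a_j$, and a prime denotes transposition. For an index set $Y$, let $\mathbf r_Y$ be the least squares residual of $\mathbf y$ on $\mathbf A_Y$. The *correlation* of $j$ at $Y$ is $|\mathbf a_j'\mathbf r_Y|$. Unmarked matrix norms are spectral norms, and unmarked logarithms are natural.

A *path* is a set of at most $K$ indices. It is *true* if it lies in $T$. Indices outside $T$ are *wrong*. By the RIP, every path $Y$ satisfies
$$(1-\delta)\|\mathbf s_{T\setminus Y}\|_2^2\le\|\mathbf r_Y\|_2^2\le(1+\delta)\|\mathbf s_{T\setminus Y}\|_2^2. \tag{1}$$

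### 2.2. Completion and Pruning

Fix $1\le B\le K$. The *completion tree* of a path $\Lambda$ has root $\Lambda$. A node $Y$ with $|Y|<K$ has children $Y\cup\{j\}$, where $j$ runs over the $B$ indices outside $Y$ with the largest correlations, or over all of them if fewer remain. Define
$$\operatorname{cost}(\Lambda)=\min\{\|\mathbf r_Y\|_2: Y\text{ is a leaf}\}.$$
By (1), the cost is zero exactly when $T$ is a leaf. The tree always contains a *greedy branch*, which adds an index of largest correlation at every step. For $B=1$, the completion is OMP started from $\Lambda$.

**Table 1.** The search of width $W$.

| Step | Operation |
|---|---|
| Start | Layer $0$ consists of the empty path. Repeat the next three steps for layers $1,\dots,K$. |
| Extend | Add one index to each surviving path in all possible ways, and merge duplicates. |
| Test | If some new path has cost zero, return its best leaf. |
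| Prune | Keep the $W$ new paths of smallest cost, or all of them if there are at most $W$. |

**Definition 2.** $W^*=W^*(K,N,B,\delta)$ is the least width for which the search returns $T$ for every matrix with at most $N$ columns and $\delta_{2K}\le\delta$, every signal with $K$ nonzero entries, and every resolution of ties.

We say that a width *fails* on an instance if the search does not return $T$ under any resolution of ties. Success need not be monotone in $W$, so our lower bounds give a failing instance for each smaller width.

## 3. Width Bounds for Exact Reconstruction

We begin with two standard tools. Lemma 1 is a multi-branch form of the partial exact recovery condition [11,14]. Lemma 2 extends the triangular examples used in [2,12].

**Lemma 1.** *Let $\mathbf Z=\mathbf A_T^\dagger\mathbf A_{T^c}$, and let $\mathcal V$ consist of all vectors $\mathbf Z_J\mathbf u$ with $|J|=B$ and $\mathbf u\in\{\pm1/B\}^J$. Every $\mathbf v\in\mathcal V$ has $\|\mathbf v\|_2\le\theta/\sqrt B$. A true path $T\setminus U$ has cost zero if $\|\mathbf v_U\|_1<1$ for all $\mathbf v\in\mathcal V$. In particular, this holds if $\theta^2|U|<B$.*

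**Lemma 2.** *If $\|\mathbf Z\|\le\theta$ and $\rho=\sqrt{1+\theta^2}$, then*
$$\mathbf A=\frac1\rho\begin{bmatrix}\mathbf I&\mathbf Z\\ \mathbf 0&\rho\mathbf I\end{bmatrix}$$
*satisfies $\|\mathbf A'\mathbf A-\mathbf I\|\le\delta$.*

**Proof of Lemmas 1 and 2.** See Appendix A. □

### 3.1. Sufficient Width

Order $T$ by decreasing $|s_i|$. Let $\sigma_k^2$ be the sum of $s_i^2$ over the last $k$ indices. Set
$$h=\lceil C_1\delta^2K\log^2(2+\delta^2K)\rceil, \tag{2}$$
where $C_1$ is a large absolute constant. We take it large enough that $2h\le K$ implies $\delta\le1/4$.

The analyses of OMP in [15,16] allow a constant multiple of $K$ iterations. A completion must stop at $K$ indices, so we need the following estimate.

**Lemma 3.** *Suppose $2h\le K$. If a true path $\Lambda$ avoids the last $h$ indices of $T$, then $\operatorname{cost}(\Lambda)\le\sigma_h$.*

**Proof of Lemma 3.** See Appendix B. □

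**Theorem 1** (Sufficient width). *Put $P_h=\sum_{a<2h}\binom Na$.*

*(a) $W^*\le2^KP_h$.*

*(b) Suppose $2h\le K$, and some path of length $d$ has cost zero and avoids the last $h$ indices of $T$. Then every width $W\ge P_h\max_{i\le d}\binom Ki$ succeeds on that instance.*

**Proof of Theorem 1.** If $2h>K$, the width in (a) keeps every path. Assume therefore that $2h\le K$.

Every leaf below a path with at least $2h$ wrong indices misses at least $2h$ elements of $T$. By (1), such a path has squared cost at least
$$(1-\delta)\sigma_{2h}^2\ge2(1-\delta)\sigma_h^2>(1+\delta)\sigma_h^2.$$
In each layer up to $d$, at most $P_h\max_{i\le d}\binom Ki$ paths have fewer than $2h$ wrong indices. That width therefore keeps every generated path of squared cost at most $(1+\delta)\sigma_h^2$.

For (b), Lemma 3 gives this cost bound for all subsets of the given path, so that path is reached. For (a), follow the initial segments of $T$. Those of length at most $K-h$ obey the bound by Lemma 3, and the longer ones obey it by (1). □

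### 3.2. Necessary Width

A width $W$ fails if the following hold for some $d_0<d$:

- **(3-1)** Every true path of length at most $d$ has positive cost, and nothing is pruned up to layer $d_0$.
- **(3-2)** For $d_0<i\le d$, there is a family $\mathcal F_i$ of paths of length $i$, each strictly cheaper than every true path of that length.
- **(3-3)** For $i>d_0+1$, each member of $\mathcal F_i$ extends a member of $\mathcal F_{i-1}$. Moreover, $|\mathcal F_d|\ge W$.

Indeed, suppose a true path survives layer $d$. Then a true path survives each earlier layer. All of $\mathcal F_{d_0+1}$ is generated, and by induction all of each $\mathcal F_i$ is generated and kept. Layer $d$ then has more than $W$ survivors, a contradiction. Hence no true path is generated after layer $d$, and no path of cost zero is ever found.

Our examples have two kinds of active wrong index. *Decoys* attract the completion of a true path. *Baits* keep the completion away from the decoys.

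**Lemma 4.** *Let $d,n\ge1$ and $\ell=K-n-d-B-1$. Suppose*
$$\ell>2n,\qquad \delta^2\ell^2\ge KB+4n. \tag{3}$$
*There is an instance with $K+B+1$ columns, $\delta_{2K}\le\delta$, a wrong index $b$, and a set $Q\subset T$ of size $n$, with the following property. Every true path of length at most $d$ has positive cost, and is strictly more expensive than $\{b\}\cup S$ whenever $S\subset T$ satisfies*
$$|S|<d,\qquad 2|S\cap Q|\le n-(d-|S|)-B-2. \tag{4}$$

**Proof of Lemma 4.** See Appendix C. □

**Theorem 2** (Exponential width). *Fix $0<x<1/2$ and $c>1/(1-x)$. There is $R=R(x,c)$ such that, if $K\ge RB$ and $\delta\ge c\sqrt{B/K}$, every width $W\le\binom K{\lfloor xK\rfloor}$ fails on some instance with $K+B+1$ columns and $\delta_{2K}\le\delta$.*

**Proof of Theorem 2.** Choose $\gamma>0$ with $x<1/2-2\gamma$. Let $k$ be the least integer with $2\gamma(1+\gamma)^{k-2}\ge2^{B+1}$, and put $n=\lceil(k+B+2)/(2\gamma)\rceil$. Both $k$ and $n$ are $O_\gamma(B)$.

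Let $d_0+1$ be the first index with $\binom{K+B+1}{d_0+1}>W$, and put $d=d_0+k$. For large $R$ we have $d_0<xK$ and $d\le(1/2-2\gamma)K$. Also $\ell\ge(1-x)K-O_\gamma(B)$, so (3) holds because $c(1-x)>1$. Take the instance of Lemma 4. Condition (3-1) holds by that lemma and the choice of $d_0$.

Let $\mathcal F_i$ consist of the paths $\{b\}\cup S$ with $S\subset T$, $|S|=i-1$ and $|S\cap Q|\le(1/2-\gamma)n$. For $d_0<i\le d$ these sets satisfy (4), which gives (3-2). Deleting an element of $S$ gives the extension property in (3-3).

For a uniformly random $S$ of size $d-1$, the mean of $|S\cap Q|$ is at most $(1/2-2\gamma)n$. Markov's inequality therefore gives
$$|\mathcal F_d|\ge2\gamma\binom K{d-1}\ge2\gamma(1+\gamma)^{k-2}\binom K{d_0+1}\ge\binom{K+B+1}{d_0+1}>W.$$
The third inequality uses $\binom{m+1}j\le2\binom mj$ for $j\le m/2$. Thus (3-3) holds. □

In the next example, the baits prevent enough mistakes to leave room in the path for many useless indices, which we call *fillers*.

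**Lemma 5.** *Let $C_0$ be a sufficiently large absolute constant. Put $\eta=\delta/C_0$, assume $\eta^2K\ge B$, and let*
$$L=\lfloor\min\{\eta^{-1/4},\eta^2K/B\}\rfloor.$$
*There is an integer $w\asymp\eta^2K\log^2(2L)$, with implied constants independent of $C_0$, for which the following holds. For every $N_1$, there is an instance with $\delta_{2K}\le\delta$ whose wrong indices are $5w$ decoys, $w$ baits and $N_1$ fillers, such that:*

*(a) every true path of length at most $3w$ has squared cost greater than $3.5w$;*

*(b) every path consisting of all the baits and at most $2w$ fillers has squared cost less than $3.5w$.*

**Proof of Lemma 5.** See Appendix D. □

**Theorem 3** (Growth with the dictionary). *Under the assumptions of Lemma 5, if $N\ge3K$, every width*
$$W\le\max\left\{\binom K{\lfloor K/4\rfloor},\ (N/K)^{2w}\right\}$$
*fails on some instance with at most $N$ columns and $\delta_{2K}\le\delta$.*

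**Proof of Theorem 3.** Increasing $C_0$ makes $w/K$ and $B/K$ as small as needed. Theorem 2, with $x=1/4$ and $c=2$, covers all $W\le\binom K{\lfloor K/4\rfloor}$.

In the instance of Lemma 5, take $d_0=w$ and $d=3w$. Let $\mathcal F_i$ consist of all the baits together with any $i-w$ fillers. Conditions (3-1)–(3-3) hold whenever
$$\binom{K+6w+N_1}{w}\le W\le\binom{N_1}{2w}. \tag{5}$$
Let $N_1$ run from $K$ to $N-2K$. Consecutive intervals (5) overlap, because
$$\binom{K+6w+N_1+1}{w}\le\left(\frac{3eN_1}{w}\right)^w\le\left(\frac{N_1}{2w}\right)^{2w}\le\binom{N_1}{2w}.$$
The first interval starts at or below $(3eK/w)^w\le\binom K{\lfloor K/4\rfloor}$. The last ends at or above $(N/(6w))^{2w}\ge(N/K)^{2w}$. □

### 3.3. The Least Sufficient Width

Let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$.

**Theorem 4** (Exact exponent). *Fix $c>0$ and put $\delta=c\sqrt{B/K}$. Let $K\to\infty$ with $N\ge K+B+1$ and $B\log^2(2B)\log N=o(K)$. Then*
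$$\lim\frac{\log_2W^*}{K}=\begin{cases}0,&c\le1,\\ H(1-1/c),&1<c<2,\\ 1,&c\ge2.\end{cases}$$
*If $c<1$, then $W^*=1$ for large $K$.*

**Proof of Theorem 4.** Here $\theta/\delta\to1$. If $c<1$, Lemma 1 shows that every true path eventually has cost zero. For $c>1$, the lower bound follows from Theorem 2 by letting $x$ increase to $\min\{1/2,1-1/c\}$.

For the upper bound, let $c\ge1$. By (2), $h=O_c(B\log^2(2B))$. Hence $h=o(K)$ and $\log P_h=o(K)$.

Fix $0<\varepsilon<1$. Include each index of $T$ in a set $U_0$ independently with probability $p=(1-\varepsilon)/c$. For $\mathbf v\in\mathcal V$,
$$\mathbb E\|\mathbf v_{U_0}\|_1\le p\theta\sqrt{K/B}=1-\varepsilon+o(1).$$
By Hoeffding's inequality, the probability that any of these norms exceeds its mean by $\varepsilon/2$ is at most
$$(2N)^B\exp\left(-\frac{\varepsilon^2B}{2\theta^2}\right).$$
This tends to zero, since $\theta^2\log N\to0$. We can therefore choose $U_0$ with no such excess and with $|U_0|\ge(p-o(1))K$.

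Add the last $h$ indices of $T$ to $U_0$, obtaining $U$. Each norm increases by at most $\theta\sqrt{h/B}=o(1)$. By Lemma 1, the path $T\setminus U$ has cost zero, and its length is at most $(1-p+o(1))K$. All estimates are uniform over instances, so Theorem 1(b) gives
$$\log_2W^*\le KH(\min\{1/2,1-p\})+o(K).$$
Let $\varepsilon\to0$. □

**Theorem 5** (Dependence on $N$). *There is an absolute constant $C$ such that, whenever $\delta<1$, $\delta^2K\ge CB$ and $N\ge3K$,*
$$\log W^*\ge\frac1C\left[K+\delta^2K\log^2\!\Big(2+\min\Big\{\frac1\delta,\frac{\delta^2K}B\Big\}\Big)\log\frac NK\right],$$
$$\log W^*\le C\left[K+\delta^2K\log^2(2+\delta^2K)\log\frac NK\right].$$
*If in addition $B=1$ and $\delta\le K^{-a}$ for a fixed $a>0$, the two bounds agree up to a factor depending only on $a$.*

**Proof of Theorem 5.** The lower bound follows from Theorem 3. The upper bound follows from Theorem 1(a) and
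$$P_h\le(N/K)^{2h}\sum_j\binom Nj(K/N)^j\le(N/K)^{2h}e^K.$$
For the last statement, use $\log(1/\delta)\ge a\log K\ge a\log(\delta^2K)$. □

In particular, at the value $\delta=1/2$ considered in [5], we have $W^*\ge\binom NK^{\Omega(1)}$ whenever $N\ge3K$ and $B\le K/(4C)$. By Lemma 1, $W^*=1$ when $B>K/3$.

## 4. Discussion

**The pruning threshold of TPMP.** TPMP discards a path whose cost exceeds the best cost in the earlier layers. Suppose that all indices are available to it, that $\delta\ge c\sqrt{B/K}$ with $c>1$ fixed, and that $K/B$ is large. Apply Lemma 4 with $d=2$ and $n=B+4$. The path $\{b\}$ sets a threshold that removes every true path in layer two.

Loosening the threshold requires exponentially many paths. Take $d=\lfloor\alpha K\rfloor$ and $n=d+B+2$, with $\alpha=\alpha(c)>0$ small enough for (3). Every $S\subset T\setminus Q$ with $|S|<d$ satisfies (4). Consider any rule that never keeps a path while discarding a strictly cheaper one in the same layer. The induction of Section 3.2, with $d_0=0$, shows that it either loses the support or keeps at least $\binom{K-n}{d-1}=2^{\Omega(K)}$ paths.

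**Pre-scanning.** TPMP also restricts paths to the set $\Theta$ of the $K$ indices most correlated with $\mathbf y$. As in the analysis of [5], let completions use all columns. For $B\le K-1$, recovery is then guaranteed if
$$\delta_{2K}<\sqrt{B/(K-1+B)}. \tag{6}$$
Indeed, Lemma 1 with $K$ branches shows that $\Theta$ meets $T$. With $B$ branches, it shows that every true singleton has cost zero. This direction is essentially contained in [4].

The constant in (6) cannot be increased. Suppose $\theta^2(K-1)>B$, and let $1\in T$. In Lemma 2, take $B$ columns of $\mathbf Z$ equal to $\theta\mathbf 1_{T\setminus\{1\}}/\sqrt{B(K-1)}$. Take $K-1$ further columns equal to a sufficiently small positive multiple of $\mathbf e_1$. Let $s_1$ be very large and the other nonzero entries equal to one. Then $\Theta\cap T=\{1\}$, and all $B$ children of $\{1\}$ in its completion tree are wrong. For $B=K-1$, the constant $0.5$ of [5] can therefore be raised to $1/\sqrt2$ and no further.

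**Scope.** The results concern worst-case instances, and the columns in our examples are not exactly normalized. They do not cover completion by subspace pursuit [17], which can delete indices and is used in the simulations of [5].

## 5. Conclusions

Pruning by the residual of an OMP or MMP completion needs exponentially many paths once the restricted isometry constant passes the threshold of the completion by a fixed factor and $K/B$ is large. Under the size condition of Theorem 4, we determined the exponent exactly. For OMP completions and polynomially small $\delta$, we also determined the exponent of $N/K$ up to a constant factor. For fixed $\delta$ and sufficiently small $B/K$, the width is a positive power of $\binom NK$, but our bounds do not determine how that power depends on $\delta$.

## Appendix A. Proof of Lemmas 1 and 2

Let $J\subset T^c$ with $|J|\le K$, and put $\mathbf v=\mathbf Z_J\mathbf u$. The vectors $\mathbf A_T\mathbf v$ and $\mathbf A_J\mathbf u-\mathbf A_T\mathbf v$ are orthogonal. Their coefficient vectors have inner product $-\|\mathbf v\|_2^2$. The RIP gives
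$$\|\mathbf v\|_2^2\le\delta\|\mathbf v\|_2\sqrt{\|\mathbf v\|_2^2+\|\mathbf u\|_2^2},$$
so $\|\mathbf v\|_2\le\theta\|\mathbf u\|_2$.

Now let $T\setminus U\subset Y\subsetneq T$. The vector $\mathbf g=\mathbf A_T'\mathbf r_Y$ is nonzero and supported in $U$. Since $\mathbf r_Y$ lies in the range of $\mathbf A_T$, we have $\mathbf A_{T^c}'\mathbf r_Y=\mathbf Z'\mathbf g$. If $Y$ has no true child, then $B$ entries of this vector have magnitude at least $\|\mathbf g\|_\infty$. Averaging them with signs gives $\mathbf v\in\mathcal V$ with $\mathbf v'\mathbf g\ge\|\mathbf g\|_\infty$, whence $\|\mathbf v_U\|_1\ge1$. Under the hypothesis of Lemma 1, every such $Y$ therefore has a true child, and $T$ is a leaf.

For Lemma 2, a singular value decomposition of $\mathbf Z$ splits $\mathbf A'\mathbf A$ into scalar blocks $1$ and $1-\delta^2$, and blocks
$$\rho^{-2}\begin{bmatrix}1&z\\z&z^2+\rho^2\end{bmatrix},\qquad0\le z\le\theta.$$
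Each of the latter has determinant $1-\delta^2$ and trace at most $2$. Its eigenvalues thus lie in $[1-\delta,1+\delta]$. □

## Appendix B. Proof of Lemma 3

Recall that $\delta\le1/4$. Let $Y_0=\Lambda,\dots,Y_n$ be a greedy branch, with $Y_{t+1}=Y_t\cup\{j_t\}$. We may assume $Y_n\ne T$. Write
$$\mathbf r_t=\mathbf r_{Y_t},\quad U_t=T\setminus Y_t,\quad\mu_t=\max_j|\mathbf a_j'\mathbf r_t|>0,\quad\nu_t=\min_{t'\le t}\mu_{t'}.$$
Put $V=T\cup Y_n$ and $\mathbf E=\mathbf A_V'\mathbf A_V-\mathbf I$, so that $\|\mathbf E\|\le\delta$. We have $\mathbf r_t=\mathbf A_V\mathbf u_t$, where $\mathbf u_t$ agrees with $\mathbf s$ on $V\setminus Y_t$. Consequently,
$$\mathbf a_j'\mathbf r_t=s_j+(\mathbf E\mathbf u_t)_j\qquad(j\in V\setminus Y_t), \tag{B1}$$
$$\|\mathbf r_t\|_2^2=\sum_{i\in U_t}s_i\mathbf a_i'\mathbf r_t\le\mu_t\|\mathbf s_{U_t}\|_1. \tag{B2}$$

**A weighted energy bound.** The vectors $\Delta_t=\mathbf r_t-\mathbf r_{t+1}$ for $t<n$, together with $\Delta_n=\mathbf r_n$, are mutually orthogonal. For $\nu\ge\nu_n$, let $t(\nu)$ be the first $t$ with $\mu_t\le\nu$. Since $t(\nu)\le t$ exactly when $\nu\ge\nu_t$,
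$$\mathcal E:=\sum_{t=0}^n\frac{\|\Delta_t\|_2^2}{\nu_t^2}=\int_{\nu_n}^\infty\|\mathbf r_{t(\nu)}\|_2^2\,\frac{2\,d\nu}{\nu^3}.$$
For $i\in U_0$, put $x_i=|s_i|/\nu_t$, where $t$ is the last time with $i\in U_t$. Integrating the lower bound in (1) and the upper bound in (B2) gives
$$(1-\delta)\sum_ix_i^2\le\mathcal E\le2\sum_ix_i\le2\Big(K\sum_ix_i^2\Big)^{1/2}.$$
Hence $\mathcal E\le4K/(1-\delta)\le6K$.

**Counting bad steps.** Call a step $t<n$ *bad* if $|s_{j_t}|<\nu_n/2$. Every step that adds a wrong index is bad. Let $t_1<\dots<t_m$ be the bad steps, and let $\mathbf X$ have columns $\mathbf u_{t_p}/\nu_{t_p}$.

By (B1), the entry of $\mathbf E\mathbf X$ in row $j_{t_p}$ and column $p$ has magnitude at least $1/2$. These entries lie in distinct rows and columns. With $\|\cdot\|_*$ denoting the nuclear norm, it follows that
$$m/2\le\|\mathbf E\mathbf X\|_*\le\frac{\delta}{\sqrt{1-\delta}}\|\mathbf A_V\mathbf X\|_*. \tag{B3}$$

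Set $t_{m+1}=n+1$ and $\mathbf d_q=\sum_{t_q\le t<t_{q+1}}\Delta_t$. These vectors are orthogonal, and $\sum_q\|\mathbf d_q\|_2^2/\nu_{t_q}^2\le\mathcal E$. Column $p$ of $\mathbf A_V\mathbf X$ is $\sum_{q\ge p}\mathbf d_q/\nu_{t_p}$.

Repeated halving splits $\{(p,q):p\le q\le m\}$ into at most $\log_2(4m)$ levels of rectangles $I\times I'$, one level being the diagonal. Within a level, the sets $I$ are pairwise disjoint, as are the sets $I'$. Each rectangle contributes a matrix of rank at most one. Since $\nu_{t_p}\ge\nu_{t_q}$ on the rectangle, its nuclear norm is at most
$$\Big(|I|\sum_{q\in I'}\|\mathbf d_q\|_2^2/\nu_{t_q}^2\Big)^{1/2}.$$
By Cauchy–Schwarz, each level contributes at most $\sqrt{m\mathcal E}$. Thus (B3) gives
$$m\le32\delta^2K\log_2^2(4m).$$
Using $\log_2^2(4m)=O(\sqrt m)$, we first get $m=O((\delta^2K)^2)$, and then
$$m=O\big(\delta^2K\log^2(2+\delta^2K)\big). \tag{B4}$$

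**The final residual.** At time $t=t(\nu_n)$, the RIP and (B2) give $\|\mathbf u_t\|_2\le\nu_n\sqrt K/(1-\delta)$. The size of $U_n$ equals the number of wrong steps, so $|U_n|\le m$. Applying (B1) at time $t$ to the indices of $U_n$ yields
$$\|\mathbf s_{U_n}\|_2\le\nu_n\Big(\sqrt m+\frac{\delta\sqrt K}{1-\delta}\Big).$$
By (1), $\|\mathbf r_n\|_2^2\le5\nu_n^2(m+\delta^2K)$.

Any $i\in U_0$ with $|s_i|<\nu_n/2$ is added at a bad step or lies in $U_n$. There are at most $2m$ such indices. Since $U_0$ contains the last $h$ indices of $T$,
$$\sigma_h^2\ge(h-2m)\nu_n^2/4.$$
By (B4), a large $C_1$ ensures $h\ge22m+20\delta^2K$. Therefore $\operatorname{cost}(\Lambda)\le\|\mathbf r_n\|_2\le\sigma_h$. □

## Appendix C. Proof of Lemma 4

Partition $T=P\cup Q$ with $|Q|=n$. Let $\mathbf Z$ have $B$ decoy columns $(\mathbf 1_P-\mathbf 1_Q)/\ell$ and one bait column $2\mathbf 1_Q/\ell$, indexed by $b$. Its squared Frobenius norm is $(KB+4n)/\ell^2\le\theta^2$, so Lemma 2 applies.

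Set $s_i=1$ on $P$ and $s_i=1+\zeta$ on $Q$, where $\zeta>0$ is small enough for the finitely many strict inequalities below. We omit the common factor $\rho^{-2}$ from correlations and squared residuals. At a node, let $k_P$ and $k_Q$ count the unselected indices of $P$ and $Q$.

A leaf with missing set $U\subset T$ and wrong set $J$ has squared residual
$$\min_{\mathbf u}\big(\|\mathbf s_U-\mathbf Z_{U,J}\mathbf u\|_2^2+\rho^2\|\mathbf u\|_2^2\big)=\mathbf s_U'\big(\mathbf I+\rho^{-2}\mathbf Z_{U,J}\mathbf Z_{U,J}'\big)^{-1}\mathbf s_U. \tag{C1}$$

**True paths.** At a true node, the correlations of unselected indices are as follows.

| Index | In $P$ | In $Q$ | Decoy | Bait |
|---|---|---|---|---|
| Correlation | $1$ | $1+\zeta$ | $\lvert k_P-(1+\zeta)k_Q\rvert/\ell$ | $2(1+\zeta)k_Q/\ell<1+\zeta$ |

While $k_Q\ge B$, each child therefore adds a decoy or an index of $Q$. Consider a branch from a true path of length at most $d$. Unless it has already added a decoy, it reaches a true node with $k_Q<B$ and $k_P\ge K-n-d=\ell+B+1$. There, each decoy has correlation greater than $1+\zeta$, so all $B$ children add decoys.

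Every leaf thus contains a decoy. If that is its only wrong index, (C1) is at least $\rho^2/(\rho^2+\ell^{-2})$. Otherwise, (C1) is at least $2\rho^2/(\rho^2+\theta^2)>1$. The squared cost of the true path is therefore at least
$$\frac{\rho^2}{\rho^2+\ell^{-2}}. \tag{C2}$$

**Paths containing the bait.** At a node whose only wrong index is $b$, the unselected indices of $P$ have correlation $1$. If $k_Q\ge1$, those of $Q$ have correlation
$$\chi=\frac{(1+\zeta)\rho^2}{\rho^2+4k_Q/\ell^2}<1.$$
The decoys have correlation $|k_P-\chi k_Q|/\ell$. Since $\ell>2n$, we have $\chi k_Q\ge k_Q-4n^2/\ell^2>k_Q-1$.

Let $S$ satisfy (4). At $\{b\}\cup S$ we have $k_Q\ge1$ and
$$k_P-k_Q=K-2n-|S|+2|S\cap Q|\le\ell-1.$$
Thus $|k_P-\chi k_Q|<\ell$, and this remains true as $k_P$ decreases. The greedy branch therefore adds all the remaining indices of $P$ first. Afterwards the decoys have correlation $\chi k_Q/\ell<\chi$, so the branch continues in $Q$.

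Its leaf misses one index of $Q$. By (C1), its squared residual is $(1+\zeta)^2\rho^2/(\rho^2+4\ell^{-2})$, which is less than (C2). □

## Appendix D. Proof of Lemma 5

Constants in $O(\cdot)$ are absolute and independent of $C_0$. We use throughout that $\eta\le1/C_0$ is small.

**Parameters.** Put
$$\lambda=\sum_{i=0}^L\frac1{i+1/2},\qquad g=\lceil\eta^2K\lambda^2/L\rceil,\qquad w=gL,\qquad\xi=\eta^{5/4}/L.$$
Then $2\le\lambda\asymp\log(2L)$, $g\ge4B$, and $\eta^2K\lambda^2\le w\le2\eta^2K\lambda^2$. Since $\lambda^2=O(L)$ and $L\le\eta^{-1/4}$,
$$wL/K=O(\xi). \tag{D1}$$

**The instance.** Split $T$ into blocks $T_1,\dots,T_{2L}$, each of size at least $K/(4L)$. For $i\in T_k$, set
$$s_i=1+\frac{(2L-k)\eta}{100L}\in[1,1+\eta/50].$$
For $1\le k\le2L$ and $1\le l\le L$, define
$$G_{kl}=\frac1{\lambda_l(k-l+1/2)},\qquad\lambda_l=\sum_{k=l}^{2L}\frac1{k-l+1/2}\ge\lambda.$$
In column $l$, the entries with $k\ge l$ are positive and sum to $1$. The others are negative, with total magnitude at most $1$. The doubly infinite Toeplitz matrix $[1/(k-l+1/2)]$ has a symbol of constant modulus $\pi$, so $\|\mathbf G\|\le\pi/\lambda$.

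Let $\mathbf m_l\in\mathbb R^T$ equal $G_{kl}/|T_k|$ on $T_k$. For each $l\le L$, form a group of $g$ stars, each consisting of one bait joined to five decoys. Let $\boldsymbol\Gamma$ be the adjacency matrix of all these stars, with the fillers as isolated vertices. The columns of $\mathbf Z$ are $(1+\eta/4)\mathbf m_l$ for decoys in group $l$, $\mathbf m_l/2$ for baits in group $l$, and zero for fillers. Set
$$\mathbf A=\begin{bmatrix}\mathbf I&\mathbf Z\\ \mathbf 0&(\mathbf I+\eta\boldsymbol\Gamma)^{1/2}\end{bmatrix}.$$
We have $\|\boldsymbol\Gamma\|=\sqrt5$ and $\|\mathbf Z\|=O(\sqrt{gL/K}/\lambda)=O(\eta)$. Hence $\|\mathbf A'\mathbf A-\mathbf I\|=O(\eta)$, which is at most $\min\{\delta,1/100\}$.

**Correlations.** Consider a node with missing set $U\subset T$ and wrong set $J$. In this appendix, $\mathbf Z_U$ denotes the rows of $\mathbf Z$ in $U$. Put $\mathbf f=\mathbf Z_U'\mathbf s_U$. The fitted coefficients $\boldsymbol\beta$ of the wrong indices vanish outside $J$ and satisfy
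$$(\mathbf I+\eta\boldsymbol\Gamma+\mathbf Z_U'\mathbf Z_U)_{JJ}\,\boldsymbol\beta_J=\mathbf f_J.$$
The columns of $\mathbf Z$ have $\ell_1$ norm at most $3$. By (D1), its rows have $\ell_1$ norm $O(\xi)$. Thus $\|\mathbf Z_U'\mathbf Z_U\|_{\infty\to\infty}=O(\xi)$. Also $\|\boldsymbol\Gamma\|_{\infty\to\infty}=5$ and $\|\mathbf f\|_\infty\le2$. A Neumann series gives $\|\boldsymbol\beta_J-\mathbf f_J\|_\infty=O(\eta)$.

The inner products of the unselected columns with the residual are therefore
$$s_i-(\mathbf Z\boldsymbol\beta)_i=s_i+O(\xi)\qquad(i\in U), \tag{D2}$$
$$f_j-\eta(\boldsymbol\Gamma\boldsymbol\beta)_j+O(\xi)\qquad(j\notin T\cup J). \tag{D3}$$
Since $\xi=\eta^{1/4}\cdot\eta/L$, the correlations (D2) lie in $[1-\eta/40,1+\eta/40]$ and decrease strictly from each block to the next.

Let $F_l$ be the sum of the entries of $\mathbf m_l$ on $U$. Then
$$|F_l|\le1,\qquad|(\mathbf m_l)_U'\mathbf s_U-F_l|\le\eta/25. \tag{D4}$$
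Unselected baits have correlation at most $1/2+O(\eta)$, and fillers have correlation zero.

**Proof of (a).** Follow any branch from a true path of length at most $3w$. We show that its leaf misses at least $4w$ true indices. If it adds nothing from $T_L\cup\dots\cup T_{2L}$, it misses at least $K/4-3w\ge4w$ of them.

Otherwise, fix $l\le L$. Consider the node at which the branch first adds an index of $T_l\cup\dots\cup T_{2L}$. Up to this node, at least $K/4-3w\ge B$ true indices have remained unselected, so no bait has been added. Fewer than $B$ indices remain in the earlier blocks, since each outranks the index being added.

The entries of $\mathbf m_l$ have magnitude at most $4L/K$. Therefore
$$F_l\ge1-(3w+B)\frac{4L}K=1-O(\xi).$$
By (D3) and (D4), every unselected decoy in group $l$ has correlation at least
$$(1+\eta/4)(1-\eta/25)-O(\xi)>1+\eta/40.$$
These decoys also outrank the index being added, so fewer than $B$ of them remain. The branch has thus selected at least $5g-B\ge4g$ decoys from each group, and its leaf misses at least $4w$ true indices.

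By (1) with constant $1/100$, the squared cost is at least $3.96w$.

**Proof of (b).** Suppose $J$ contains all the baits and no decoy. For a decoy $j$ in group $l$, the entry $(\boldsymbol\Gamma\boldsymbol\beta)_j$ is the coefficient of its bait, namely $F_l/2+O(\eta)$. By (D3) and (D4), its correlation is at most
$$(1-\eta/4)|F_l|+\eta/25+O(\eta^2+\xi)<1-\eta/40.$$
The greedy branch therefore adds only true indices. Its leaf misses at most $3w$ of them. The true columns are orthonormal, so the squared residual is at most $3w(1+\eta/50)^2<3.5w$. □
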